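# Approximate Counting for Integer Programs Is Fixed-Parameter Tractable in Branch-Width and Graver Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that approximately counts and samples the integer solutions of $Ex=b$, $l\le x\le u$. The bounds are finite and written in binary, and solutions may be weighted by $e^{-f(x)}$ for a separable convex function $f$. If the Graver basis of $E$ has entries bounded by $g$ and the columns of $E$ have branch-width at most $w$, the running time is a function of $g$ and $w$ times a polynomial of fixed degree in the input length and the inverse error. As a consequence, approximate counting and sampling are fixed-parameter tractable for tree-fold and multistage stochastic programs, parameterized by the treedepth and the largest coefficient. This remains true after appending a parameterized number of columns with arbitrary coefficients.

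The proof starts from the affine faithful decompositions of Lassota and Ligthart. We show that every faithful decomposition of a right-hand side gives an exchange inequality between numbers of solutions. These inequalities let us interpolate the counting function of a subproblem from a set of random test points whose size has an exponent independent of the parameters.

## 1 Introduction

This paper concerns counting and sampling the solutions of structured integer programs (IPs). An instance consists of $E\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $l,u\in\mathbb Z^n$ and a function $f(x)=\sum_jf_j(x_j)$, where $f_j$ is convex on $[l_j,u_j]\cap\mathbb Z$. It defines

$$\mathcal X=\{x\in\mathbb Z^n: Ex=b,\ l\le x\le u\},\qquad Z=\sum_{x\in\mathcal X}e^{-f(x)}.$$

For $f=0$, the *partition function* $Z$ is the number of solutions. The choice $f_j(x_j)=\ln x_j!$ gives the distributions used in exact tests on contingency tables [DS98]. We assume that all input numbers and all values of the $f_j$ have absolute value at most $2^L$, and that $f_j$ can be evaluated to $p$ bits in time $(L+p)^{O(1)}$.

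An *approximation scheme* is a randomized algorithm that receives $\varepsilon\in(0,1/2)$ and does two things.

- With probability at least $1-\varepsilon$, it correctly reports that $\mathcal X=\emptyset$ or returns $\ln Z$ with additive error at most $\varepsilon$.
- If $\mathcal X\neq\emptyset$, it returns a vector whose law is within total variation distance $\varepsilon$ of $e^{-f}/Z$.

The notation $O_x(\cdot)$ hides a computable function of the parameters $x$. Constants in $O(\cdot)$ without a subscript are absolute.

Optimization over block-structured IPs is by now well understood. It is fixed-parameter tractable (FPT) in the largest coefficient and the dual or primal treedepth of $E$ [KLO18, EHK+19]. These two classes are the *tree-fold* and the *multistage stochastic* programs, and their one-level cases are the $n$-fold and the two-stage programs.

Appending $s$ global columns to an $n$-fold matrix gives a *4-block* matrix [HKW10]. Building on Cslovjecsek et al. [CKL+25], Lassota and Ligthart [LL26] solved 4-block programs with exponent $s+O(1)$ by decomposing right-hand sides faithfully and affinely. Ligthart [Lig26] then showed that value functions are convex on lattice translates, extending work of Eisenbrand and Rothvoss [ER25]. This led to the FPT algorithms of Jansen, Ohnesorge and Wambsganz [JOW26] and of Koutecký, Lassota and Ligthart [KLL26]. The latter also covers both treedepth classes with a few arbitrary columns appended.

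Counting is less developed. It takes polynomial time in fixed dimension [Bar94], but it is #P-hard for the single equation $x_1+\dots+x_n=b$ with bounds in binary [DKM97]. Cryan and Dyer [CD03] approximately count two-way contingency tables with a fixed number of rows, with an exponent that depends on this number. Recent work treats general two-way tables and integer flows [Ope26, CL26]. For all totally unimodular systems, Leake and Mohammadi Yekta [LM26] approximate the count within an exponential factor. We know of no published approximation scheme for tree-fold or multistage programs.

There is a basic obstacle to an FPT running time. In a dynamic program for counting, the relative errors of all nodes add up, so each table needs accuracy about $\varepsilon/n$. A piecewise linear approximation of a concave function of $w$ variables to this accuracy needs $(n/\varepsilon)^{\Omega(w)}$ pieces in general. Calling an approximation scheme recursively for each level of a block structure has a similar defect: the exponent grows with the number of levels.

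### 1.1 Contributions

We overcome this obstacle for a class of matrices that contains both treedepth classes. Let $g_\infty(E)$ be the largest absolute value of an entry of a Graver basis element of $E$. The branch-width of $E$ is that of its column matroid (see Section 2).

**Theorem 1.** *Given integers $g,w\ge1$, instances in which $g_\infty(E)\le g$ and $E$ has branch-width at most $w$ have an approximation scheme with running time $O_{gw}\big((mnL/\varepsilon)^{O(1)}\big)$.*

Both parameters are invariant under row operations, and no decomposition needs to be supplied. The class also contains systems of unbounded treedepth. Examples are totally unimodular systems of bounded branch-width ($g=1$) and perfect $b$-matchings in graphs of bounded treewidth ($g=2$).

Without the bound on $g$, the case $w=1$ contains subset sum. Without the bound on $w$, the case $g=1$ contains counting independent sets in bipartite graphs [DGGJ04]. Exact counting is #P-hard already for $g=w=1$, by the example above.

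For the treedepth classes we can also add global variables with large coefficients. This matches the generality in which [KLL26] optimize over these classes.

**Theorem 2.** *Consider instances with constraint matrix $(C\ E)$. Suppose that $C\in\mathbb Z^{m\times s}$ is arbitrary, and that $E\in\mathbb Z^{m\times n}$ has entries bounded by $\Delta$ in absolute value and primal or dual treedepth at most $d$. These instances have an approximation scheme with running time $O_{ds\Delta}\big((mnL/\varepsilon)^{O(1)}\big)$.*

The exponent does not depend on the number of stages or levels. The case of an $n$-fold matrix $E$ gives 4-block programs.

The algorithm stores tables that are accurate only up to a factor of $32$. They steer an importance sampler and are never multiplied together as estimates, so their errors do not accumulate. Two structural facts make such tables small.

1. Every faithful decomposition gives an exchange inequality for partition functions (Lemmas 10 and 11).
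2. Functions satisfying these inequalities can be interpolated, outside a set of mass about $\delta$, from $O_{gw}(\delta^{-5})$ random points (Lemma 12).

Log-concavity alone would not give the second fact. The convex hull of $T$ random points in a $k$-dimensional ball misses a fraction of order $T^{-2/(k+1)}$ of the ball [BL88].

Several ingredients have precedents. Leake and Mohammadi Yekta [LM26] recently proved log-concavity along lines in the totally unimodular setting. Lemma 10 is an inequality of the same kind, and we claim no priority for that case or for the method. See also the discrete Brunn–Minkowski inequalities in [HKS21]. The recursive estimator follows Karger [Kar16], and relearning weights during annealing follows Jerrum, Sinclair and Vigoda [JSV04]. The use of residue classes and of penalties comes from [CKL+25, Lig26].

Section 2 collects the tools. Section 3 gives the algorithm, assuming four lemmas that are proved in Sections 4 to 6.

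## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\mathcal B^k(G)=\{y\in\mathbb Z^k:\|y\|_\infty\le G\}$. For $S\subseteq[n]$, let $\bar S$ be its complement and $E_S$ the corresponding column submatrix. Distances between distributions are in total variation.

We write $x\sqsubseteq y$, and call $x$ *conformal* to $y$, if $x_jy_j\ge0$ and $|x_j|\le|y_j|$ for all $j$. The *Graver basis* of a lattice $\mathcal L\subseteq\mathbb Z^N$ consists of its $\sqsubseteq$-minimal nonzero elements. Every $x\in\mathcal L$ is a sum of Graver elements conformal to $x$. The Graver basis of $E$ is that of $\ker E\cap\mathbb Z^n$. It contains the *circuits*, which are the primitive integer kernel vectors of minimal support. Every $x\in\ker E$ is a nonnegative combination of at most $\dim\ker E$ circuits whose signs agree with those of $x$.

Let $\lambda(S)=\dim(\operatorname{span}E_S\cap\operatorname{span}E_{\bar S})$. This function is symmetric and submodular. A *branch decomposition* is a tree of maximum degree three whose leaves are the columns. Its width is the maximum of $\lambda(S)$ over the leaf sets $S$ cut off by an edge. The *branch-width* is the least possible width.

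**Lemma 3.** *If $E$ has branch-width at most $w$, then in time $O_w((mnL)^{O(1)})$ we can compute a rooted binary tree of height $O(\log n)$ with the following properties. Its nodes are sets $S\subseteq[n]$ with $\lambda(S)=O(w)$, its root is $[n]$, its leaves are the singletons, and each inner node is the disjoint union of its two children.*

*Proof.* The algorithm of Oum and Seymour [OS06] finds a branch decomposition of width $w'=O(w)$ in this time. We balance it in the usual way, by recursively deleting edges.

If at most three edges leave the current subtree, delete an edge so that each part keeps at most $3/4$ of the vertices. If four edges leave it, delete an edge with two of them on each side. Of any two consecutive steps, at least one is of the first kind, so the recursion has depth $O(\log n)$. At most four edges leave any subtree, so its set $S$ of columns has $\lambda(S)\le4w'$ by submodularity. Finally, suppress empty and repeated sets. ∎

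The *primal treedepth* of $E$ is the least height of a rooted forest on the columns in which the support of every row lies on a path from a root. The *dual treedepth* is the primal treedepth of the transpose.

If either treedepth is at most $d$, then so is the branch-width. In the primal case, list the columns in preorder. At most $d$ columns of a prefix share a row with a later column. In the dual case, sort the columns by the preorder position of their deepest row. At most $d$ rows then meet both a prefix and its complement. In both cases $\lambda\le d$ on all prefixes.

**Theorem 4.** *Let $E$ have entries bounded by $\Delta$ and primal or dual treedepth at most $d$.*

1. *[KLO18, EHK+19] We have $g_\infty(E)=O_{d\Delta}(1)$.*
2. *[Lig26; see KLL26, Section 3.2] There is a computable positive integer $M=M(d,\Delta)$ with the following property. If $x\in\mathbb Z^n$ and $Ex=2p$ with $p\in M\mathbb Z^m$, then $Ex'=p$ for some integer vector $x'\sqsubseteq x$.*

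The next notion is from [CKL+25]. We omit a conformality requirement that we do not use.

**Definition 5.** A *faithful decomposition* of $z\in\mathbb Z^k$ of order $\Xi$ with respect to $D\in\mathbb Z^{k\times t}$ is a multiset $z_1,\dots,z_\ell\in\mathcal B^k(\Xi)$ with sum $z$ and the following property. Every $x\in\mathbb Z^t_{\ge0}$ with $Dx=z$ can be written as $x=\sum_i x_i$ with $x_i\in\mathbb Z_{\ge0}^t$ and $Dx_i=z_i$.

**Lemma 6** (Lassota and Ligthart [LL26]). *From $k$ and $G$ one can compute positive integers $M_0,\Xi$ and a finite set $H$ of rational hyperplanes in $\mathbb R^k$ with the following property. For every coset of $M_0\mathbb Z^k$ and every face of the arrangement of $H$, there is an affine map $\mathcal D$ such that, for all $z$ in both, $\mathcal D(z)$ is the multiplicity vector of a faithful decomposition of $z$ of order $\Xi$. The decomposition is faithful with respect to every matrix with columns in $\mathcal B^k(G)$.*

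**Lemma 7** ([KLL26, Lemma 1]; see also [JOW26]). *If $\psi:\mathbb Z^k\to\mathbb R$ satisfies $2\psi(y)\le\psi(y-p)+\psi(y+p)$ for all $y,p\in\mathbb Z^k$, then $\psi$ agrees with a convex function on $2k\mathbb Z^k$.*

We describe the algorithms as if random choices and arithmetic on positive reals were exact. Apart from exact rational computations, they only add, multiply and divide nonnegative numbers and take medians. It therefore suffices to store logarithms and probabilities to polynomially many bits, and to round table entries down.

## 3 Algorithm

We first describe the functions that occur in a dynamic program along the tree of Lemma 3.

**Definition 8.** A *weight* on $\mathbb Z^N$ is a product $\omega(x)=\prod_j\omega_j(x_j)$ of summable, nonnegative, log-concave sequences without internal zeros. Given a lattice $\mathcal L\subseteq\mathbb Z^N$ and a homomorphism $\beta:\mathcal L\to\mathbb Z^k$, the associated *counting function* is

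$$F(y)=\sum_{x\in\mathcal L,\ \beta x=y}\omega(x).$$

We call $\beta$ *$G$-bounded* if it maps the Graver basis of $\mathcal L$ into $\mathcal B^k(G)$. If $\beta$ is $G$-bounded and $\omega$ has finite support, we call $F$ a *$(k,G)$-function*.

The next lemma shows that both sides of a narrow cut give $(k,G)$-functions. Let $\mathcal L=\ker E\cap\mathbb Z^n$, and let $\mathcal L_S$ be its projection to the coordinates in $S$.

**Lemma 9.** *Let $g_\infty(E)\le g$ and $\lambda(S)\le k$, where $k\geq 1$, and put $G=kg^2\cdot g!$. We can compute, in time $O_{gk}((mnL)^{O(1)})$, $G$-bounded homomorphisms $\beta_S:\mathcal L_S\to\mathbb Z^k$ and $\bar\beta_S:\mathcal L_{\bar S}\to\mathbb Z^k$ such that:*

- *$\beta_Sx$ and $E_Sx$ determine each other;*
- *a pair $(x,\bar x)\in\mathcal L_S\times\mathcal L_{\bar S}$ lies in $\mathcal L$ if and only if $\beta_Sx=\bar\beta_S\bar x$.*

*Proof.* Let $W=\operatorname{span}E_S\cap\operatorname{span}E_{\bar S}$. Choose column bases $B\subseteq S$ of $E_S$ and $\bar B\subseteq\bar S$ of $E_{\bar S}$. Write $c(v)$ and $\bar c(v)$ for the coordinates of a vector $v$ in these bases.

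For $j\in S\setminus B$, the circuit supported in $B\cup\{j\}$ has entries bounded by $g$. Hence $g!\,c(E_j)$ is integral for every $j\in S$. Choose $I\subseteq B$ with $|I|\le k$ such that $v\mapsto c(v)_I$ is injective on $W$. Define

$$\beta_Sx=g!\,c(E_Sx)_I,\qquad\bar\beta_S\bar x=g!\,c(-E_{\bar S}\bar x)_I,$$

padded with zeros. Both $E_Sx$ and $-E_{\bar S}\bar x$ lie in $W\cap E_S\mathbb Z^S$. So the maps are integral and have the two listed properties.

Let $\bar x$ be a Graver element of $\mathcal L_{\bar S}$, let $v=-E_{\bar S}\bar x$, and fix $i\in B$. Extend $\bar x$ to $(x,\bar x)\in\mathcal L$. By adding multiples of the circuits above, we can arrange that $c(E_j)_i\,x_j\ge0$ for all $j\in S\setminus B$. Decompose $(x,\bar x)$ conformally into Graver elements of $E$. By minimality of $\bar x$, one of them has the form $(x',\bar x)$. Therefore

$$c(v)_i=x_i'+\sum_{j\in S\setminus B}c(E_j)_i\,x_j'\ge-g.$$

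The opposite choice of signs gives $c(v)_i\le g$. Thus $\|c(v)\|_\infty\le g$, and $\bar\beta_S$ is $G$-bounded.

Now let $x$ be a Graver element of $\mathcal L_S$ and $v=E_Sx$. By symmetry, $\|\bar c(v)\|_\infty\le g$. The vector $(c(v),-\bar c(v))$ lies in the kernel of $E_{B\cup\bar B}$, which has dimension at most $k$. So it is a sign-compatible combination of at most $k$ circuits. Each circuit has a nonzero entry in $\bar B$, so its coefficient is at most $g$. Hence $\|c(v)\|_\infty\le kg^2$, and $\beta_S$ is $G$-bounded. ∎

The following two lemmas are proved in Section 4. The first turns the existence of a conformal part into an inequality between counts.

**Lemma 10.** *Let $\mathcal L$, $\beta$ and $F$ be as in Definition 8, for any weight, and let $z,z'\in\mathbb Z^k$. Suppose that for every $x\in\mathcal L$ with $\beta x=z$ there is $x'\in\mathcal L$ with $x'\sqsubseteq x$ and $\beta x'=z'$. Then, for all $y\in\mathbb Z^k$,*

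$$F(y)\,F(y+z)\le F(y+z')\,F(y+z-z').$$

**Lemma 11.** *From $k,G\geq 1$ one can compute a positive integer $M$ and a finite set $V=-V\subseteq M\mathbb Z^k\setminus\{0\}$ such that the following hold.*

**(a)** *For every $(k,G)$-function $F$ and every coset of $M\mathbb Z^k$, the function $\ln F$ agrees on the coset with a polyhedral concave function that equals $-\infty$ outside a polytope.*

**(b)** *For every $z\in\mathbb Z^k$ there is $\alpha\in\mathbb Z_{\ge0}^V$ with $\|z-\sum_v\alpha_vv\|_\infty=O_{kG}(1)$ such that*

$$F(y)\,F(y+z)\le F(y+\alpha_vv)\,F(y+z-\alpha_vv)$$

*for all $(k,G)$-functions $F$, all $y\in\mathbb Z^k$ and all $v\in V$.*

A *table* is a nonnegative function $h$ on a finite set $Y\subseteq\mathbb Z^k$. Its *envelope* is

$$\operatorname{env}h\,(y)=\max\prod_ih(y_i)^{\theta_i},$$

where the maximum is over convex combinations $y=\sum_i\theta_iy_i$ of points $y_i\in Y$ with $h(y_i)>0$ and $y_i\equiv y\pmod M$. The envelope is $0$ if there is no such combination. Its logarithm is computed by linear programming. By Lemma 11(a), if $h\le F$ on $Y$, then $\operatorname{env}h\le F$ everywhere.

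The main technical lemma says that a small table suffices, even if the values on some set $A$ are unavailable. It is proved in Section 5.

**Lemma 12.** *There is a computable $\tau=\tau(k,G)>0$ with the following property. Let $F,\bar F$ be $(k,G)$-functions, and let $\mu$ be a probability distribution proportional to $F\bar F$. Suppose that we can sample from a distribution within distance $\tau$ of $\mu$. Given $\delta\in(0,1/2)$, we can use $O_{kG}(\delta^{-5})$ samples to generate a random set $Y$ of $O_{kG}(\delta^{-5})$ points such that, for every fixed $A\subseteq\mathbb Z^k$,*

$$\mathbb E\ \mu\big\{y:\operatorname{env}(F|_{Y\setminus A})(y)<F(y)/2\big\}\le8\,\mu(A)+\delta.$$

Two features of this bound matter. The factor $8$ is absolute, so it compounds to a fixed polynomial over $O(\log n)$ levels. Also, $\tau$ does not depend on $\delta$, so a crude sampler can be used to build an accurate one.

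The last tool handles sums in bounded dimension. It is proved in Section 6.

**Lemma 13.** *Let $K\subseteq[-2^L,2^L]^r$ be a polytope, given as a projection of a rational polyhedron. Let $\psi:K\to\mathbb R$ be convex, with an oracle that evaluates it at integer points with error at most $1$. In time $O_r(1)$ times a fixed polynomial in $L$ and the lengths of the input and the oracle answers, we can either report that $K\cap\mathbb Z^r=\emptyset$ or compute an integer $\rho=O_r(L)$ and a distribution $p$ on $\mathbb Z^r$ such that*

$$e^{-\psi(z)}\le\rho\,p(z)\sum_{z'\in K\cap\mathbb Z^r}e^{-\psi(z')}\qquad\text{for all }z\in K\cap\mathbb Z^r.$$

*We can sample from $p$ and evaluate it within the same time bound.*

We now combine these lemmas.

**Proof of Theorem 1.** We may assume that $E$ has no zero column. Indeed, a variable with a zero column can be tied by a new equation to a new copy of itself, which respects both parameter bounds.

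Compute an integer solution of $Ex=b$, ignoring the bounds. If there is none, or if $l\not\le u$, report infeasibility. Otherwise translate by this solution, so that $b=0$. Choose $R$ with $[l,u]\subseteq[-R,R]^n$ and let $\Omega=\mathcal L\cap[-R,R]^n$.

Extend each $f_j$ beyond $[l_j,u_j]$ with slopes $\pm Q$. For a suitable $Q$ of polynomial length, the extension is convex and the points of $\Omega\setminus\mathcal X$ have total weight at most $(\varepsilon/10)e^{-n2^L}$. Every point of $\mathcal X$ has weight at least $e^{-n2^L}$. So it suffices to approximate $\sum_\Omega e^{-f}$ and to sample from the corresponding distribution. This also decides whether $\mathcal X$ is empty.

Compute the tree of Lemma 3. Let $\mathsf h=O(\log n)$ be its height and let $k=O(w)$ bound $\lambda$ on its nodes. Apply Lemma 9 to each node.

For the next three claims, fix a weight $\omega$ with support $[-R,R]^n\cap\mathbb Z^n$. Put $Z_\omega=\sum_\Omega\omega$ and $\pi=\omega/Z_\omega$ on $\Omega$. We also write $\omega$ for the product of the factors in a set of coordinates. Let $F_S$ and $\bar F_S$ be the counting functions of $\beta_S$ and $\bar\beta_S$. By Lemma 9, for $x\sim\pi$ the law $\mu_S$ of $\beta_Sx_S$ is proportional to $F_S\bar F_S$. Conditioned on $\beta_Sx_S=y$, the vector $x_S$ has law $\omega/F_S(y)$.

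For a node $S$ with children $S',S''$, consider the lattice

$$\Lambda_S=\{(\beta_Sx_S,\ \beta_{S'}x_{S'},\ \beta_{S''}x_{S''}):x\in\mathcal L\}.$$

A basis can be computed by integer linear algebra. In a vector $x\in\mathcal L$, we can replace $x_{S'}$ by any element of $\mathcal L_{S'}$ with the same image under $\beta_{S'}$. The result lies in $\mathcal L$ and has the same triple. The same holds for $S''$, so

$$F_S(y)=\sum_{(y',y''):\ (y,y',y'')\in\Lambda_S}F_{S'}(y')\,F_{S''}(y'').\tag{1}$$

Each node $S$ will receive a table, whose envelope we denote by $U_S$. We use the following terms.

- The table is *safe* if $U_S\le F_S$.
- A point $y$ is *covered* at $S$ if $U_S(y)\ge F_S(y)/32>0$.
- A vector $x\in\mathcal L_S$ is *good* if $\beta_{S'}x_{S'}$ is covered at $S'$ for every proper descendant $S'$ of $S$.

**Claim 1.1.** *Suppose that all proper descendants of $S$ have safe tables of size at most $T$. Given $y$, we can generate a random measure $\hat\omega$ on $\{x\in\mathcal L_S:\beta_Sx=y\}$ such that*

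1. *$\mathbb E\,\hat\omega(x)\le\omega(x)$ for all $x$, with equality for good $x$;*
2. *the mass $\hat\omega(\mathrm{good})$ of the good vectors satisfies $\mathbb E\,\hat\omega(\mathrm{good})^2\le2F_S(y)^2$.*

*Generating $\hat\omega$, computing its total mass and sampling from it take time $O_{gw}((mnLT/\varepsilon)^{O(1)})$.*

*Proof.* At a leaf there is at most one vector $x$, because the column is nonzero. We return its exact weight.

At an inner node, let $H(y',y'')=U_{S'}(y')U_{S''}(y'')$ on the pairs occurring in (1), and let $\Sigma$ be the sum of $H$. Safety gives $\Sigma\le F_S(y)$. For fixed residues modulo $M$, these pairs form an affine lattice of rank at most $2k$, or the empty set. On this lattice, $-\ln H$ is an explicit convex function whose domain is a polytope.

Apply Lemma 13 to each choice of residues and average the resulting distributions. If $\Sigma=0$, we detect this and return the zero measure. Otherwise we obtain a distribution $p$ and an integer $\rho$ with $H\le\rho\Sigma p$.

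One *trial* works as follows. Draw $\xi_1,\dots,\xi_\rho$ independently from $p$ and put

$$\hat\Sigma=\frac1\rho\sum_i\frac{H(\xi_i)}{p(\xi_i)}.$$

If $\hat\Sigma=0$, the trial returns zero. Otherwise select $\xi=(y',y'')$ among the $\xi_i$ with probability proportional to $H(\xi_i)/p(\xi_i)$. Recursively generate independent measures $\hat\omega'$ for $(S',y')$ and $\hat\omega''$ for $(S'',y'')$. The trial returns

$$\frac{\hat\Sigma}{H(\xi)}\ \hat\omega'\otimes\hat\omega''.$$

For each pair $\xi_0$ we have $\mathbb E[\hat\Sigma\,\mathbf 1_{\xi=\xi_0}]=H(\xi_0)$. A vector is good exactly when both of its halves are good and both $y'$ and $y''$ are covered. In that case $H(y',y'')>0$. So property 1 holds for a trial by induction.

Next, $\mathbb E\hat\Sigma^2\le\Sigma^2+\rho^{-1}\sum H^2/p\le2F_S(y)^2$. The good mass of a trial vanishes unless $y'$ and $y''$ are covered. If they are, its conditional second moment is at most

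$$\hat\Sigma^2\cdot\frac{4F_{S'}(y')^2F_{S''}(y'')^2}{H(\xi)^2}\le2^{22}\,\hat\Sigma^2.$$

Hence the good mass of a trial has mean at most $F_S(y)$ and second moment at most $2^{23}F_S(y)^2$. Let $\hat\omega$ be the average of $2^{23}$ independent trials. Then property 2 holds.

There are $2^{O(\mathsf h)}=n^{O(1)}$ recursive calls. We store $\hat\omega$ as an expression in sums and products. From this expression we compute the total mass bottom-up and sample top-down. ◁

**Claim 1.2.** *Let $\eta\in(0,\varepsilon)$, and suppose that we have a sampler on $\Omega$ within distance $\tau$ of $\pi$. Using $O_{gw}((mnL/\eta)^{O(1)})$ time and samples, we can build tables for all nodes. With probability at least $1-\eta$, they are all safe and $\pi(\mathrm{good})\ge1-\eta$.*

*Proof.* Put $\delta=\eta^2/(2\cdot35^{\mathsf h})$ and process the nodes bottom-up. At a node $S$, draw a fresh test set $Y$ by Lemma 12 for $\mu_S$. Let $A$ be the set of $y$ for which good vectors contribute less than half of $F_S(y)$. This set depends only on the earlier tables.

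For $y\in Y$, average the total masses of $128$ independent measures from Claim 1.1. Assume that the earlier tables are safe. By Markov's inequality, the average exceeds $4F_S(y)$ with probability at most $1/4$. If $y\notin A$, then by Chebyshev's inequality for the good mass, the average is below $F_S(y)/4$ with probability at most $1/4$.

Let $h(y)$ be one quarter of the median of logarithmically many such averages. We say that the evaluation *fails* if $h(y)>F_S(y)$, or if $y\notin A$ and $h(y)<F_S(y)/16$. We take enough repetitions that the probability of any failure, over all nodes, is at most $\eta/2$. In the absence of failures the table $h$ is safe, and

$$U_S\ge\operatorname{env}(F_S|_{Y\setminus A})/16.$$

Let $\delta_S$ be the $\mu_S$-mass of the points not covered at $S$. Set $\delta_S=0$ if a failure has occurred at or before $S$. If no failure occurred before $S$, then

$$\mu_S(A)\le2\,\pi\{x:x_S\text{ is not good}\}\le2\sum_{S'\subsetneq S}\delta_{S'},$$

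where the sum is over proper descendants. Lemma 12 gives $\mathbb E\delta_S\le16\sum_{S'\subsetneq S}\mathbb E\delta_{S'}+\delta$.

Let $e_S$ be the sum of $\mathbb E\delta_{S'}$ over $S$ and its descendants. Then $e_S\le\delta$ at a leaf, and $e_S\le17(e_{S'}+e_{S''})+\delta$ at a node with children $S',S''$. So $e_{[n]}\le35^{\mathsf h}\delta=\eta^2/2$. By Markov's inequality, $\sum_S\delta_S\le\eta$ with probability at least $1-\eta/2$. ◁

**Claim 1.3.** *Safe tables with $\pi(\mathrm{good})\ge1-\eta$ give an estimate $\hat Z$ with $\mathbb E|\hat Z-Z_\omega|\le4\eta Z_\omega$, and a sampler within distance $3\eta$ of $\pi$. Both take time $O_{gw}((mnL/\eta)^{O(1)})$.*

*Proof.* At the root we have $\beta_{[n]}=0$ and $F_{[n]}(0)=Z_\omega$. Let $\hat\omega$ be the average of $\lceil\eta^{-2}\rceil$ independent measures from Claim 1.1, and let $\hat Z$ be its total mass. The good vectors contribute expected error at most $\sqrt2\,\eta Z_\omega$. The other vectors contribute at most $2\eta Z_\omega$.

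The sampler generates a fresh $\hat\omega$ and draws from $\hat\omega/\hat Z$. It returns $0$ if $\hat Z=0$. We have $\|\hat\omega/\hat Z-\hat\omega/Z_\omega\|_1=|1-\hat Z/Z_\omega|$ and $\|\mathbb E\hat\omega/Z_\omega-\pi\|_1\le\eta$. So the distance from $\pi$ is at most $5\eta/2$. ◁

It remains to supply the sampler required by Claim 1.2. We construct distributions $\pi_0,\dots,\pi_\ell$ on $\Omega$, with consecutive ones at distance at most $\tau/2$. The first is the point mass at $0$ and the last is proportional to $e^{-f}$.

Let $N_\Omega=(2R+1)^n$ and $\gamma=\tau/(2\ln N_\Omega)$, where we may assume $R\geq 1$. For any distribution $\pi$ on $\Omega$ we have $\sum\pi^{1+\gamma}\ge N_\Omega^{-\gamma}$. Thus the normalization of $\pi^{1+\gamma}$ is at most $N_\Omega^\gamma\pi$ pointwise, and it is within distance $\tau/2$ of $\pi$. After $\pi_0$ we use the following distributions, in order:

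- those proportional to $e^{-\theta\|x\|_1}$, where $\theta$ decreases by factors of $1+\gamma$ from $\ln(2N_\Omega/\tau)$ until $\theta nR\le\tau/2$;
- the uniform distribution;
- those proportional to $e^{-\theta f}$, where $\theta$ increases by factors of $1+\gamma$ from a value with $\theta\max_\Omega|f|\le\tau/4$ up to $1$.

The number of stages is $\ell=O_{gw}((mnL/\varepsilon)^{O(1)})$, and each $\pi_i$ with $i\ge1$ comes from a weight.

Put $\eta=\min\{\tau/6,\varepsilon^2/(100\ell)\}$. A sampler within distance $3\eta$ of $\pi_{i-1}$ is within distance $\tau$ of $\pi_i$. Claims 1.2 and 1.3 turn it into a sampler within distance $3\eta$ of $\pi_i$. The new sampler uses only the tables of stage $i$, so the running times of the stages add.

All stages succeed with probability at least $1-\varepsilon^2/100$. At the last stage, Claim 1.3 gives the required sample. By Markov's inequality, it also gives an estimate with relative error at most $\varepsilon/4$, except with probability $16\eta/\varepsilon\le\varepsilon/6$. ∎

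For Theorem 2, we use Theorem 1 as the oracle in Lemma 13.

**Proof of Theorem 2.** Write the variables as $(x_0,x)$ and the objective as $f_0(x_0)+f(x)$. For $x_0\in\mathbb Z^s$, let

$$\Phi(x_0)=\sum_{x\in\mathbb Z^n,\ l\le x\le u}\exp\big(-f(x)-Q\|b-Cx_0-Ex\|_1\big)>0.$$

Choose $Q$ of polynomial length so that infeasible points have negligible total weight, as before. It then suffices to treat the sum of $e^{-f_0}\Phi$ over the box of $x_0$.

The matrix $(E\ I)$ has primal or dual treedepth at most $d+1$. For $x_0$ in its box, the residual $b-Cx_0-Ex$ has polynomial length. So $\Phi(x_0)$ is the partition function of an instance with matrix $(E\ I)$ and finite bounds. By Theorems 4(1) and 1, we can approximate it and sample from it.

Moreover, $\Phi(x_0)=F(b-Cx_0)$, where $F$ is a counting function for the lattice $\mathbb Z^{n+m}$ and the map $(E\ I)$. Let $M$ be the modulus of Theorem 4(2) for this matrix. Lemma 10 gives

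$$\Phi(x_0-v)\,\Phi(x_0+v)\le\Phi(x_0)^2\qquad\text{for all }v\in M\mathbb Z^s.$$

By Lemma 7, the function $f_0-\ln\Phi$ agrees with a convex function on each coset of $2sM\mathbb Z^s$ inside the box.

Apply Lemma 13 to each coset and average the distributions. This gives a distribution $p$ that dominates the normalization of $e^{-f_0}\Phi$ up to a factor $\rho=O_{ds\Delta}(L)$. Draw $t$ points from $p$. Give each the mass $e^{-f_0}\Phi/(tp)$, or zero if it lies outside the box. This random measure has mean $e^{-f_0}\Phi$, and its total mass has relative variance at most $\rho/t$.

For $t=O(\rho/\varepsilon^4)$, the argument of Claim 1.3 gives the estimate and a sample of $x_0$. We then sample $x$ by Theorem 1. Each call to Theorem 1 is made with error a small constant times $\varepsilon$, divided by the total number of calls. ∎

## 4 Exchange Inequalities

This section proves Lemmas 10 and 11. We first reduce Lemma 10 to comparing two slices of a symmetric box. The square of the size of a slice equals that size plus a sum over smaller boxes. By induction, it is then enough to know which slices are empty, and this is exactly what the hypothesis tells us.

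**Proof of Lemma 10.** Both sides are sums over pairs $(x,\bar x)\in\mathcal L^2$. Put $\sigma=x+\bar x$ and $\zeta=\bar x-x$, so that $\sigma\in\mathcal L$ and $\zeta\in\sigma+2\mathcal L$. On both sides $\beta\sigma=2y+z$. On the left $\beta\zeta=z$, and on the right $\beta\zeta=z-2z'$.

Fix $\sigma$. The weight of the pair is

$$\prod_j\omega_j\Big(\frac{\sigma_j-\zeta_j}2\Big)\,\omega_j\Big(\frac{\sigma_j+\zeta_j}2\Big).$$

Each factor is a nonincreasing function of $|\zeta_j|$ that tends to zero. So the product is a nonnegative combination of indicators of boxes $\{|\zeta|\le c\}$ with $c\in\mathbb Z_{\ge0}^N$. Here absolute values are taken coordinatewise.

For a coset $\mathcal C\in\mathcal L/2\mathcal L$, define

$$n(\mathcal C,c,p)=|\{\zeta\in\mathcal C:|\zeta|\le c,\ \beta\zeta=p\}|.$$

It suffices to prove that

$$n(\mathcal C,c,z)\le n(\mathcal C,c,z-2z')\qquad\text{for all }\mathcal C\text{ and }c.\tag{2}$$

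Since $\mathcal C=-\mathcal C$, the number $n(\mathcal C,c,p)^2$ counts pairs $\zeta_1,\zeta_2\in\mathcal C$ in the box with $\beta\zeta_1=p$ and $\beta\zeta_2=-p$. Write $\zeta_1=\xi+\zeta$ and $\zeta_2=\xi-\zeta$. The conditions become

$$\xi\in\mathcal L,\quad\beta\xi=0,\quad\zeta\in\mathcal C-\xi,\quad\beta\zeta=p,\quad|\zeta|\le c-|\xi|.$$

The term $\xi=0$ contributes $n(\mathcal C,c,p)$. Therefore

$$n(\mathcal C,c,p)^2-n(\mathcal C,c,p)=\sum_{\substack{\xi\in\ker\beta\setminus\{0\}\\ |\xi|\le c}}n(\mathcal C-\xi,\ c-|\xi|,\ p).\tag{3}$$

We prove (2) by induction on $\|c\|_1$. Call its two sides $n_1$ and $n_2$. By (3) and induction, $n_1^2-n_1\le n_2^2-n_2$.

If $n_1=0$, there is nothing to prove. Otherwise take a vector $\zeta$ counted by $n_1$. By hypothesis there is $\zeta'\in\mathcal L$ with $\zeta'\sqsubseteq\zeta$ and $\beta\zeta'=z'$. Then $\zeta-2\zeta'$ is counted by $n_2$, so $n_2\ge1$. As $t^2-t$ is strictly increasing for $t\ge1$, we get $n_1\le n_2$. ∎

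**Proof of Lemma 11.** Take $M_0$, $\Xi$ and $H$ from Lemma 6. Let $D$ be the matrix with column set $\mathcal B^k(G)$.

**Claim 11.1.** *If $z'$ is the sum of a submultiset of a faithful decomposition of $z$ with respect to $D$, then the hypothesis of Lemma 10 holds for every $G$-bounded $\beta$.*

*Proof.* Let $\beta x=z$. Write $x$ as a conformal sum of Graver elements, and count how many have each image under $\beta$. This gives a nonnegative integer solution of $D\chi=z$. By faithfulness, there is an integer vector $0\le\chi'\le\chi$ with $D\chi'=z'$. Let $x'$ be the sum of a corresponding selection of the Graver elements. ◁

Scale the equations of $H$ to be integral. Let $M_1$ be a multiple of $M_0$ that exceeds the absolute values of all their right-hand sides. For $p\in M_1\mathbb Z^k$, the points $p,2p,3p,\dots$ lie in one face and one coset. The map $j\mapsto\mathcal D(jp)$ is affine and nonnegative on the positive integers, so it is nondecreasing. Hence $\mathcal D(p)$ is a submultiset of $\mathcal D(2p)$. By Claim 11.1 and Lemma 10, every counting function with $G$-bounded $\beta$ satisfies

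$$F(y-p)F(y+p)\le F(y)^2\qquad(p\in M_1\mathbb Z^k).\tag{4}$$

Put $M=2kM_1$. To prove (a), we may assume $F\not\equiv0$. The convolution $F_Q$ of $F$ with $e^{-Q\|\cdot\|_1}$ is positive everywhere. It is a counting function for the lattice $\mathcal L\times\mathbb Z^k$ and the $G$-bounded map $(x,y)\mapsto\beta x+y$. By (4) and Lemma 7, $\ln F_Q$ agrees with a concave function on each coset of $M\mathbb Z^k$.

Letting $Q\to\infty$ gives $F(y)\ge\prod_iF(y_i)^{\theta_i}$ for every convex combination $y=\sum_i\theta_iy_i$ within a coset. So $\ln F$ agrees on the coset with its least concave majorant there. This majorant is polyhedral, because $F$ has finite support.

For (b), let $V=M\cdot(\mathcal B^k(\Xi)\setminus\{0\})$. Take a faithful decomposition of $z$. If $v/M$ has multiplicity $\chi_v$ in it, put $\alpha_v=\lfloor\chi_v/M\rfloor$. Then $\|z-\sum_v\alpha_vv\|_\infty\le|V|M\Xi$. Each $\alpha_vv$ is the sum of a submultiset, so Claim 11.1 and Lemma 10 apply. ∎

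## 5 Interpolation from Few Test Points

This section proves Lemma 12. The proof has four steps.

- We bound the level sets of $\mu$ by progressions with directions in $V$.
- We dilate the given sampler so that it reaches every relevant point. This includes residue classes that the sampler misses entirely.
- We show that most points have a large symmetric neighborhood on which $\mu$ is nearly constant. These neighborhoods are analogues of the Macbeath regions used for random polytopes [BL88].
- We show that averaging over the neighborhoods increases $\mu$ by a factor of at most $2$.

A few test points from its neighborhood then interpolate a typical point, by an argument of Wendel [Wen62].

**Proof of Lemma 12.** Throughout, $c$ denotes a computable constant that depends only on $k$ and $G$ and may change between occurrences. It suffices to prove the bound $8\mu(A)+c\delta$ and then rescale $\delta$.

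Let $y^*$ maximize $\mu$. Put $\mu^*=\mu(y^*)$ and $\nu=|V|$, and define

$$\phi(y)=\ln\frac{\mu^*}{\mu(y)}\in[0,\infty],\qquad K_a=\{y\in\mathbb Z^k:\phi(y)\le a\}.$$

By Lemma 11(a), on each coset of $M\mathbb Z^k$ the function $\phi$ has a polyhedral convex extension $\bar\phi$ with bounded domain. For $y$ in the support of $\mu$ and $v\in V$, let

$$r_v(y)=\min\{j\in\mathbb Z_{\ge1}:\phi(y+jv)>\phi(y)+1\}.$$

Convexity gives

$$\phi(y+jv)>\phi(y)+j/r_v(y)\qquad\text{for all }j\ge r_v(y).\tag{5}$$

Let $a\geq 1$ be an integer and $y,y'\in K_a$. Take $\alpha$ from Lemma 11(b) for $z=y'-y$. Applying that lemma to both $F$ and $\bar F$ gives

$$\phi(y+\alpha_vv)+\phi(y'-\alpha_vv)\le\phi(y)+\phi(y').$$

As $\phi\ge0$, we get $\phi(y+\alpha_vv)\le\phi(y)+a$ and $\phi(y'-\alpha_vv)\le\phi(y')+a$. Together with (5), this shows

$$y'-y\in\sum_v\alpha_vv+\mathcal B^k(c),\qquad0\le\alpha_v\le a\min\{r_v(y),r_{-v}(y')\}.\tag{6}$$

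For $\sigma\in\mathbb R_{>0}^V$, define the progression

$$P(\sigma)=\Big\{\sum_v\alpha_vv:\alpha_v\in\mathbb Z,\ 0\le\alpha_v<\sigma_v\Big\}.$$

For each positive integer $t$, the set $P(t\sigma)$ is covered by $t^\nu$ translates of $P(\sigma)$. Also, $y+\sum_v\alpha_vv$ is the average of the points $y+\nu\alpha_vv$. With $r(y)=(r_v(y))_{v\in V}$, convexity therefore gives

$$\phi\le\phi(y)+1\quad\text{on }y+P(r(y)/\nu).\tag{7}$$

Put $r^*=r(y^*)$, $P^*=P(r^*/(2\nu))$ and $N^*=|P^*|$.

**Claim 12.1.** *We have $1/c\le\mu^*N^*\le e$. For all integers $a\ge1$, we have $|K_a+K_a|\le ca^\nu N^*$ and $\mu\{\phi>a\}\le ce^{-a/2}$.*

*Proof.* By (6), $K_a+K_a\subseteq2y^*+P(4ar^*)+\mathcal B^k(c)$. This set is covered by $ca^\nu$ translates of $P^*$. In particular $|K_a|\le ca^\nu N^*$.

Now $1/\mu^*=\sum_ye^{-\phi(y)}$. This sum is at least $N^*/e$ by (7), and at most $\sum_{j\ge1}e^{1-j}|K_j|\le cN^*$. Summing only over $j>a$ gives the tail bound. ◁

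From now on, fix $a=\lceil2\ln(1/\delta)\rceil+1$. Then $\mu\{\phi>a-1\}\le c\delta$. Any power of $a$ whose exponent depends only on $k$ and $G$ is at most $c/\delta$.

Let $\tilde\mu$ be the law of the given sampler, and put $R=4\nu a$. A *test point* is

$$Y_0+R(Y_1-Y_2)+\xi,$$

where $Y_0,Y_1,Y_2\sim\tilde\mu$ and $\xi$ is uniform on $\mathcal B^k(c_0R)$, all independent. The constant $c_0=c_0(k,G)$ is chosen in the next proof. Let $q$ be the law of a test point.

**Claim 12.2.** *If $\tau=\tau(k,G)$ is small enough, then $q(y)\ge\delta\mu^*/c$ for all $y\in K_a$.*

*Proof.* Call a point of $K_1$ *deficient* if $\tilde\mu<\mu/2$ there. There are at most $2e\tau/\mu^*$ deficient points. By Claim 12.1, we can choose $\tau$, independently of $\delta$, so that this number is at most $N^*/4$. Every other point of $K_1$ has $\tilde\mu\ge\mu^*/(2e)$. In particular, $Y_0\in y^*+P^*$ with probability at least $1/c$.

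Condition on such a value $Y_0=y^*+\sum_v\alpha^0_vv$, with $0\le\alpha_v^0<r_v^*/(2\nu)$. Take $\alpha$ from (6) for the difference $y-y^*$, so that $\alpha_v\le ar_v^*$. Put

$$p_1=\sum_v\lfloor\alpha_v/R\rfloor v,\qquad p_2=\sum_v\lfloor\alpha_v^0/R\rfloor v.$$

Both vectors lie in $P^*$. For a suitable $c_0$, we have $y-Y_0-R(p_1-p_2)\in\mathcal B^k(c_0R)$.

For every $p\in P^*$, the points $y^*+p+p_1$ and $y^*+p+p_2$ lie in $K_1$ by (7). For at least $N^*/2$ choices of $p$, neither is deficient. Hence

$$\Pr[Y_1-Y_2=p_1-p_2]\ge\frac{N^*}2\Big(\frac{\mu^*}{2e}\Big)^2\ge\frac{\mu^*}c.$$

Finally, $\xi$ takes the one required value with probability at least $1/(ca^k)\ge\delta/c$. ◁

For $y$ in the support of $\mu$, use the extension $\bar\phi$ for its coset to define

$$\mathcal M(y)=\{z\in\mathbb R^k:\bar\phi(y+z)\le\phi(y)+1\text{ and }\bar\phi(y-z)\le\phi(y)+1\}.$$

This set is compact, convex and symmetric. Let $\|z\|_y=\inf\{t>0:z\in t\mathcal M(y)\}\in[0,\infty]$ and $n_y(t)=|t\mathcal M(y)\cap M\mathbb Z^k|$. The usual packing argument in the span of $\mathcal M(y)$ gives

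$$n_y(t')\le(1+2t'/t)^k\,n_y(t)\qquad(t,t'>0).\tag{8}$$

**Claim 12.3.** *Outside a set of $\mu$-mass at most $c\delta$, we have $\mu(y)\,n_y(1)\ge\delta^3/c$.*

*Proof.* We first show that $r_v$ typically ranges over few scales. Fix $v\in V$. Let $\bar r_v=\max_{y\in K_a}r_v(y)$ and

$$X_v=\{y\in K_a:r_v(y)\le\delta^2\bar r_v\}.$$

Each progression $y+\mathbb Zv$ contains at most $a\delta^2\bar r_v$ points of $X_v$. To see this, apply (5) at the first such point. Consequently,

$$\big|X_v+\{0,v,\dots,(\bar r_v-1)v\}\big|\ge\frac{|X_v|}{a\delta^2}.$$

By the definition of $\bar r_v$, this sumset lies in a translate of $K_{a+1}+K_{a+1}$. Claim 12.1 gives $\mu(X_v)\le\mu^*|X_v|\le c\delta^2a^{\nu+1}\le c\delta$.

Color each $y\in K_a\setminus\bigcup_vX_v$ by $\lfloor\phi(y)\rfloor$ and the numbers $\lfloor\log_2r_v(y)\rfloor$ for $v\in V$. There are at most $(a+1)(2\log_2(1/\delta)+2)^\nu\le c/\delta$ colors. So the color classes of mass below $\delta^2$ have total mass at most $c\delta$.

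Let $y$ belong to a class $X$ with $\mu(X)\ge\delta^2$. Put $\sigma_v=\min\{r_v(y),r_{-v}(y)\}$. Every $y'\in X$ has $r_{-v}(y')<2r_{-v}(y)$, so (6) gives

$$X\subseteq y+P(2a\sigma)+\mathcal B^k(c).$$

On the other hand, both $P(\sigma/\nu)$ and its negative lie in $P(r(y)/\nu)$. Thus $P(\sigma/\nu)\subseteq\mathcal M(y)\cap M\mathbb Z^k$ by (7). It follows that $|X|\le ca^\nu n_y(1)$, and

$$\delta^2\le\mu(X)\le e\,\mu(y)\,|X|\le(c/\delta)\,\mu(y)\,n_y(1).\qquad◁$$

Put $\gamma=9^{-k}/100$. For $y$ in the support of $\mu$, define a probability distribution on $y+M\mathbb Z^k$ by

$$\kappa_y(y')=\frac{(\gamma-\|y'-y\|_y)_+}{\Theta_y(\gamma)},\qquad\Theta_y(t)=\sum_{z\in M\mathbb Z^k}(t-\|z\|_y)_+=\int_0^tn_y(t')\,dt'.$$

It is symmetric about $y$.

**Claim 12.4.** *For every $y'$, we have $\sum_y\mu(y)\kappa_y(y')\le2\mu(y')$.*

*Proof.* If $\|z\|_y\le t\le1$, then convexity gives $\bar\phi(y\pm z)\le\phi(y)+t$, and hence

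$$|\bar\phi(y+z)-\phi(y)|\le t.\tag{9}$$

Let $y'\equiv y \pmod M$ and $\|y'-y\|_y\le t<1/2$. For $\|z\|_y\le1-2t$, we get $\bar\phi(y'\pm z)\le\phi(y)+1-t\le\phi(y')+1$. Therefore $\mathcal M(y')\supseteq(1-2t)\mathcal M(y)$.

Now suppose that $\kappa_y(y')>0$. The inclusion with $t=\gamma$ gives $\|y-y'\|_{y'}\le2\gamma$. Applying it again with the roles exchanged, we obtain

$$(1-4\gamma)\|z\|_y\le\|z\|_{y'}\le\frac{\|z\|_y}{1-2\gamma}\qquad\text{for all }z.$$

With $\gamma_\pm=\gamma\pm8\gamma^2$, this implies

$$(\gamma_--\|z\|_{y'})_+\le(\gamma-\|z\|_y)_+\le(\gamma_+-\|z\|_{y'})_+.$$

Thus $\kappa_y(y')\le(\gamma_+-\|y-y'\|_{y'})_+/\Theta_{y'}(\gamma_-)$. By (9), also $\mu(y)\le e^\gamma\mu(y')$. Summing over $y$ gives

$$\sum_y\mu(y)\kappa_y(y')\le e^\gamma\,\frac{\Theta_{y'}(\gamma_+)}{\Theta_{y'}(\gamma_-)}\,\mu(y').$$

We have $\Theta_{y'}(\gamma)\ge(\gamma/2)\,n_{y'}(\gamma/2)$, and (8) gives $n_{y'}(2\gamma)\le9^kn_{y'}(\gamma/2)$. Hence

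$$|\Theta_{y'}(\gamma_\pm)-\Theta_{y'}(\gamma)|\le8\gamma^2n_{y'}(2\gamma)\le0.16\,\Theta_{y'}(\gamma).$$

The claim follows from $e^\gamma\cdot1.16/0.84<2$. ◁

Call $y$ *typical* if $\phi(y)\le a-1$, the conclusion of Claim 12.3 holds at $y$, and $\kappa_y(A)\le1/4$. By Claim 12.4 and Markov's inequality, the last condition fails on a set of mass at most $8\mu(A)$. So the points that are not typical have mass at most $8\mu(A)+c\delta$. It remains to show that a typical point is interpolated with probability at least $1-c\delta$.

Fix a typical $y$. By (9), the support of $\kappa_y$ lies in $K_a$. On this support, (8) and Claims 12.3 and 12.2 give

$$\kappa_y(y')\le\frac2{n_y(\gamma/2)}\le\frac c{n_y(1)}\le\frac{c\mu^*}{\delta^3}\le\frac{c\,q(y')}{\delta^4}.$$

Let $\kappa'$ be $\kappa_y$ conditioned on the event that neither $y'$ nor $2y-y'$ lies in $A$. This event has probability at least $1/2$, and $\kappa'$ is symmetric about $y$. So $q$ is a mixture in which $\kappa'$ has weight at least $\delta^4/c$.

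Let $Y$ consist of $c\delta^{-5}$ independent test points, for a large enough $c$. By Chebyshev's inequality, at least $t=\lceil1/\delta\rceil$ of them come from $\kappa'$, except with probability $2\delta$. Write $t$ of these points as $y_i=y+s_iz_i$, where the signs $s_i\in\{\pm1\}$ are uniform and independent of each other and of the $z_i$.

If $y$ is not in the convex hull of the $y_i$, then some linear functional is positive on all $s_iz_i$. In that case $(s_i)$ is the sign vector of an open cell in the arrangement of the hyperplanes $z_i^\perp$. There are at most $(t+1)^k$ such cells. So this happens with probability at most $(t+1)^k2^{-t}\le c\delta$.

Suppose therefore that $y=\sum_i\theta_iy_i$ is a convex combination. By Lemma 11(a), there is an affine function $\ell\ge\ln F$ on the coset of $y$ with $\ell(y)=\ln F(y)$. By (9) and the inequality $\bar F(y_i)\bar F(2y-y_i)\le\bar F(y)^2$, we have

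$$\ln F(y_i)+\ln F(2y-y_i)\ge2\ln F(y)-2\gamma.$$

Since $\ln F(2y-y_i)\le\ell(2y-y_i)=2\ln F(y)-\ell(y_i)$, we get $\ln F(y_i)\ge\ell(y_i)-2\gamma$. Averaging with the coefficients $\theta_i$ yields

$$\operatorname{env}(F|_{Y\setminus A})(y)\ge e^{-2\gamma}F(y)>F(y)/2.\qquad∎$$

## 6 Sums in Bounded Dimension

This section proves Lemma 13. We combine Lenstra's branching [Len83] with cuts obtained from function values, as in discrete convex minimization [VGZC20]. With each cut we record a set that accounts for the weight removed.

**Proof of Lemma 13.** Let $\Sigma$ be the sum in the statement. We construct $O_r(L)$ finite sets $\Pi\subseteq\mathbb Z^r$, called *pieces*, such that every $z\in K\cap\mathbb Z^r$ lies in a piece with

$$e^{-\psi(z)}\,|\Pi|\le O_r(1)\cdot\Sigma.\tag{10}$$

The distribution $p$ chooses a piece uniformly and then a point of it uniformly. It has the required property by (10).

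The construction is recursive. Using mixed-integer programming with $r$ integer variables [Len83, Kan87], compute the affine hull of $K\cap\mathbb Z^r$ and intersect $K$ with it. If the hull is empty, stop. If it is a point, output that point as a piece. Otherwise let $r'$ be its dimension.

Following [Len83], find an affine map under which $K$ contains the unit ball of $\mathbb R^{r'}$ and lies in the concentric ball of integer radius $R_0=O_r(1)$. Compute a reduced basis of the image of the integer lattice of the hull. Put

$$R=32(R_0+1),\qquad\theta=(R+1)^{-2},\qquad\Gamma=100r/\theta.$$

If a basis vector is longer than $1/(32r^2\Gamma)$, then $O_r(1)$ parallel lattice hyperplanes cover $K\cap\mathbb Z^r$. We recurse on the corresponding slices.

Otherwise, every point is within distance $1/(32r\Gamma)$ of the lattice. Round the center of the balls to a lattice point. Round the coordinate vectors of length $1/(16\Gamma)$ to lattice vectors. The matrix of the rounded vectors has singular values between $1/(32\Gamma)$ and $3/(32\Gamma)$. In the original coordinates, this gives $z_0\in\mathbb Z^r$ and $T\in\mathbb Z^{r\times r'}$ with

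$$z_0+T\,\mathbb B(4\Gamma)\subseteq K\subseteq z_0+T\,\mathbb B(R\Gamma),$$

where $\mathbb B(t)$ is the Euclidean ball of radius $t$. From now on we identify $\xi$ with $z_0+T\xi$. Every cube $\xi+[0,1)^{r'}$ with $\xi\in\mathbb Z^{r'}$ contains the same number $n_0$ of points of $\mathbb Z^r$.

Query the oracle at all $\xi\in\mathbb Z^{r'}$ with $\Gamma-2r\le\|\xi\|_2\le\Gamma$. Their convex hull contains $\mathbb B(\Gamma-2r)$, as one sees by rounding $(\Gamma-r)v$ for each unit vector $v$. Let $\xi^*$ have the largest reported value. Then $\psi\le\psi(\xi^*)+2$ on $\mathbb B(\Gamma-2r)$, and so

$$\Sigma\ge n_0\,e^{-\psi(\xi^*)-2}.\tag{11}$$

Consider $\zeta\in K$ with $\xi^*\cdot\zeta>2\Gamma^2$. The point $\zeta'=\xi^*-\theta(\zeta-\xi^*)$ satisfies

$$\|\zeta'\|_2^2\le\Gamma^2-2\theta\Gamma^2+\theta^2(R+1)^2\Gamma^2=(1-\theta)\Gamma^2\le(\Gamma-2r)^2.$$

Convexity gives $(1+\theta)\psi(\xi^*)\le\psi(\zeta')+\theta\psi(\zeta)$. Hence

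$$\psi(\zeta)\ge\psi(\xi^*)-2/\theta.\tag{12}$$

Output as a piece the $(2R\Gamma+1)^{r'}n_0$ points of $\mathbb Z^r$ with $\xi\in[-R\Gamma,R\Gamma+1)^{r'}$. By (11) and (12), it satisfies (10) for all integer points of $K$ with $\xi^*\cdot\zeta>2\Gamma^2$. Recurse on $K\cap\{\zeta:\xi^*\cdot\zeta\le2\Gamma^2\}$.

The removed region contains the cube $3\xi^*+[0,1)^{r'}$. So each cut removes a fraction at least $(2R\Gamma+1)^{-r}$ of the remaining integer points. Every path of the recursion thus has $O_r(L)$ cuts and at most $r$ branchings, each of degree $O_r(1)$. There are $O_r(L)$ steps in total.

Each cut and each affine hull is computed from integer points of $[-2^L,2^L]^r$. Each slicing equation is superseded by the next affine hull. Hence encoding lengths do not compound along the recursion. Every piece is the set of integer points of a lattice parallelepiped, so we can count it, test membership and sample from it using the Hermite normal form. ∎

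## 7 Future Directions

We have shown that approximate counting and sampling are FPT in branch-width and Graver norm. For the treedepth classes, this extends to programs with a few arbitrary columns. The degree of the polynomial is absolute but large, and we have not optimized the dependence on the parameters. It would be useful to bring both closer to what is known for optimization.

We allow arbitrary columns only in Theorem 2, because that proof needs the halving property of Theorem 4(2). The same proof applies whenever $(E\ I)$ has this property together with bounded branch-width and Graver norm.

Finally, we do not know whether Theorem 1 has a deterministic counterpart. The exchange inequalities involve no randomness. However, our way of preventing errors from accumulating relies on the estimator of Claim 1.1 being unbiased on good vectors, so a deterministic algorithm would need a replacement for that step.
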